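\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}

\title{PROPER SCORING AND LOCAL OPERATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On three or more letters, a regret that never increases under data
processing is proportional to information divergence. We ask what
happens when a system has several parts and each part can only be
processed by itself. We prove that the regret must then be a
non-negative combination of information divergences between marginals.
This holds on every fixed classical system whose parts have at least
three letters, with no assumption of smoothness or additivity. It also
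holds for quantum systems if the parts may change dimension, but it
fails on the fixed system $\mathbb{C}^d\otimes\mathbb{C}^d$ for every
$d\ge3$. We obtain characterizations of composite likelihood, of
quantum relative entropy by local operations and classical
communication, and of horse races among stock markets.
\end{abstract}

\section{INTRODUCTION}

Scoring, coding, extraction of energy and investment are optimization
problems, and each has a regret that measures the cost of acting on a
wrong description of the state. Sufficiency was proposed as a condition
on divergences by Harremo\"es and Tishby \cite{HT}. Jiao et al.\
\cite{J1,J2} proved that on three or more letters it leaves only
logarithmic score. Harremo\"es \cite{H15,H17} extended this to quantum
systems and compared its consequences in the four areas.

The condition allows any letter to be turned into any other letter. The
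discussion of the mixing paradox in \cite{H15} shows that this may be
too much to ask, since a gas can be moved without changing its color.
The remedy suggested there is to ignore some variables. This raises a
question. Suppose that a system is described by several variables, and
that we only require data processing for operations on one variable at
a time. Ignoring variables gives regrets with this property, and so
does taking weighted sums. Are there any others?

In statistics these weighted sums are known as composite marginal
likelihoods \cite{Lindsay}. They are proper scoring rules, but they sit
in a much larger class of composite scores that share most of their
theory \cite{DLP,DM}. Our question asks whether data processing tells
them apart from all other proper scoring rules.

In information theory the restriction describes parties that cannot
communicate. Alhejji and Smith \cite{AS} found the linear combinations
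of marginal entropies that decrease under local operations. Ibinson,
Linden and Winter \cite{ILW} found all linear inequalities between
marginal divergences. In both papers the entropic form is the starting
point, whereas here it has to be derived. Regrets on composite systems
were studied in \cite{H20}, under monotonicity for all transformations
of the joint system. Other axiomatic descriptions of quantum relative
entropy \cite{WGE,Gour,Longo} also rest on conditions on the whole
system. To our knowledge the local question has not been considered.

We first state the classification and its limits. The case of one party
is the known characterization of monotone regrets. We then go through
the four areas of \cite{H15}. The longer proofs are in the appendix.

\section{STATE SPACE}

Let $N=\{1,\dots,n\}$ be a set of parties. A \emph{system} is given by
dimensions $d_1,\dots,d_n$. Its quantum states are the density matrices
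on $\bigotimes_i\mathbb{C}^{d_i}$. Its classical states are the
diagonal density matrices, that is, the joint distributions of
variables $X_i$ with $d_i$ letters. For $T\subseteq N$ the marginal of
$\rho$ is denoted $\rho_T$, and
\[
H_T(\rho)=-\tr\rho_T\ln\rho_T,\qquad H=H_N,\qquad
D(\rho\Vert\sigma)=\tr\rho(\ln\rho-\ln\sigma).
\]
Sums over $T$ run over non-empty sets unless otherwise stated.

A transformation is \emph{local} if it has the form
$\Phi_1\otimes\dots\otimes\Phi_n$. The factors are Markov kernels in
the classical case and completely positive trace preserving maps in the
quantum case. This use of the word is unrelated to local scoring rules.

Each state space has a finite group $\Gamma$ of local symmetries whose
average maps every state to the uniform state $\pi$. In the classical
case we take the products of permutations. In the quantum case we take
the conjugations by products of Weyl (shift and phase) operators.

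\section{OPTIMIZATION}

The optimal mean payoff $F(\rho)$ is a supremum of affine functions of
the state. We assume that it is finite. It is then convex and
continuous on every closed line segment, and we call any function with
these properties an \emph{objective function}. As in \cite{H18}, its
\emph{regret} is
\[
D_F(\rho,\sigma)=F(\rho)-F(\sigma)
-\lim_{t\downarrow0}\frac{F(\sigma+t(\rho-\sigma))-F(\sigma)}{t}.
\]
This is a Bregman divergence when $F$ is differentiable. It determines
$F$ up to an affine function. The \emph{gap} of an ensemble
$(p_x,\rho_x)$ with mean $\bar\rho$ is
$\sum p_xF(\rho_x)-F(\bar\rho)$.

\begin{prop}\label{prop:gap}
Let $\Phi$ be an affine map between state spaces with objective
functions $F$ and $F'$. The following conditions are equivalent.
\begin{itemize}
\item $D_{F'}(\Phi\rho,\Phi\sigma)\le D_F(\rho,\sigma)$ for all
$\rho,\sigma$.
\item $F-F'\circ\Phi$ is convex.
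\item $\Phi$ does not increase the gap of any ensemble.
\end{itemize}
\end{prop}

\begin{proof}
The last two conditions say the same thing. If $G=F-F'\circ\Phi$ is
convex then $D_F=D_{F'\circ\Phi}+D_G\ge D_{F'\circ\Phi}$. Conversely,
restrict to a segment. The first condition says that $G$ lies above its
tangent wherever $F$ and $F'\circ\Phi$ are differentiable. Such points
are dense and $G$ is continuous, so $G$ is convex.
\end{proof}

We will often use the following consequence. If $\Phi$ and $\Psi$ both
satisfy these conditions and $\Psi\Phi$ is the identity on a convex
set, then $F-F'\circ\Phi$ is affine on that set.

\section{SUFFICIENCY AND MONOTONICITY}

Say that a regret satisfies \emph{local sufficiency} if
$D_F(\Phi\rho,\Phi\sigma)=D_F(\rho,\sigma)$ whenever $\Phi,\Psi$ are
local transformations of the state space into itself and $\Psi\Phi$
fixes $\rho$ and $\sigma$. With more than one party this condition is
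weak, because a typical state admits no reversible local processing
other than relabelling.

\begin{prop}\label{prop:suff}
Consider a classical system with $n\ge2$ and all $d_i\ge2$. Let
$\mathcal{G}$ be the set of strictly positive distributions such that,
for each $i$, distinct values of $X_i$ give distinct conditional
distributions of the other variables. If $\psi$ is smooth and
$\Gamma$-invariant with compact support in $\mathcal{G}$, then the
regret of $-H+\kappa\psi$ satisfies local sufficiency for all small
$\kappa$.
\end{prop}

We therefore include irreversible transformations.

\begin{defn}
An objective function $F$ on a fixed system is \emph{locally monotone}
if $D_F(\Phi\rho,\Phi\sigma)\le D_F(\rho,\sigma)$ for all states and
all local transformations $\Phi$ of the system into itself. A
\emph{locally monotone family} consists of one objective function for
each system with $n$ parties, such that the inequality holds for all
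local transformations between such systems.
\end{defn}

A local transformation acts on each marginal separately. By the data
processing inequality \cite{Lindblad}, the regrets
\begin{equation}\label{eq:main}
D_F(\rho,\sigma)=\sum_Tc_T\,D(\rho_T\Vert\sigma_T),\qquad c_T\ge0,
\end{equation}
are therefore locally monotone. They correspond to $F=-\sum c_TH_T$
plus an affine function.

\begin{thm}\label{thm:cl}
On a fixed classical system with all $d_i\ge3$, every locally monotone
objective function has a regret of the form \eqref{eq:main}.
\end{thm}

Three letters are needed. If $d_1=2$ then $F(P)=P(X_1=1)^2$ is locally
monotone, and its regret is bounded and not zero.

\begin{thm}\label{thm:qu}
Every locally monotone family on quantum systems has regrets of the
form \eqref{eq:main}, with coefficients that do not depend on the
dimensions.
\end{thm}

For one party a single fixed system is enough in both the classical and
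the quantum case \cite{H15}. For two parties the cases differ.

\begin{thm}\label{thm:fixed}
For every $d\ge3$ there is a locally monotone objective function on the
fixed quantum system $\mathbb{C}^d\otimes\mathbb{C}^d$ whose regret
equals information divergence on all pairs of separable states and is
not of the form \eqref{eq:main}.
\end{thm}

The coefficients can be measured by secret sharing, a device that was
used for related purposes in \cite{ILW,AS}.

\begin{lem}\label{lem:secret}
Let $F$ be $-\sum c_TH_T$ plus an affine function, with real $c_T$, on
a classical system with all $d_i\ge2$. Then the gaps of $F$ determine
the coefficients. If $F$ is locally monotone then all $c_T\ge0$.
\end{lem}

\begin{proof}
Fix $S\neq\emptyset$ and let $s$ be a uniform bit. Give a copy of $s$
to each party outside $S$, and give the parties in $S$ uniformly random
bits with parity $s$. This defines an ensemble indexed by $s$. The gap
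of $-H_T$ is the mutual information $I(s;X_T)$, which is $0$ for
$T\subsetneq S$ and $\ln2$ otherwise. Let one party in $S$ erase her
bit. Only the term $T=S$ changes, so the gap of $F$ drops by
$c_S\ln2$.
\end{proof}

\section{APPLICATIONS}

\subsection{Statistics}

The main step concerns a single classical variable attached to an
arbitrary system. Let $\mathcal{S}$ be a classical or quantum state
space, possibly a point. A \emph{labelled state} is a list
$(p_1\rho_1,\dots,p_m\rho_m)$, where $p$ is a probability vector and
$\rho_x\in\mathcal{S}$. A Markov kernel $\Theta$ on the labels acts by
$(\Theta u)_y=\sum_x\Theta(y|x)u_x$. We omit trailing zeros from lists,
and it is convenient to work with $E=-F$.

\begin{lem}\label{lem:label}
Let $m\ge3$. Let $E$ be a function of labelled states that is
continuous on segments, and invariant under permutations of the labels
and under the simultaneous action of $\Gamma$. Assume that
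$E-E\circ\Theta$ is concave for every Markov kernel $\Theta$ on the $m$
labels. Then there are a constant $a$ and a $\Gamma$-invariant function
$h$ on $\mathcal{S}$, continuous on segments, such that
\begin{equation}\label{eq:label}
E(p_1\rho_1,\dots,p_m\rho_m)
=E(\bar\rho)+aH(p)+\sum_xp_xh(\rho_x)-h(\bar\rho).
\end{equation}
Both $a$ and $h$ are constructed from the values of $E$ on lists with
two entries.
\end{lem}

For $\bar\rho=(\rho_1+\rho_2)/2$ Equation \eqref{eq:label} gives
\begin{equation}\label{eq:inherit}
h(\bar\rho)-\frac{h(\rho_1)+h(\rho_2)}2
=E\left(\tfrac{\bar\rho}2,\tfrac{\bar\rho}2\right)
-\tfrac12E\left(\tfrac{\rho_1}2,\tfrac{\rho_2}2\right)
-\tfrac12E\left(\tfrac{\rho_2}2,\tfrac{\rho_1}2\right).
\end{equation}
Thus every midpoint gap of $-h$ is a gap of $-E$. Midpoint convexity
implies convexity for functions that are continuous on segments. By
Proposition \ref{prop:gap}, $-h$ therefore inherits both convexity and
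local monotonicity from $-E$.

\begin{proof}[Proof of Theorem \ref{thm:cl}]
We use induction on $n$, the case $n=0$ being trivial. For
$\gamma\in\Gamma$ the function $F\circ\gamma-F$ is affine, so after
averaging we may assume that $F$ is $\Gamma$-invariant. Apply Lemma
\ref{lem:label} to $E=-F$ with $X_n$ as the label. Both
$\rho\mapsto-E(\rho,0,\dots,0)$ and $-h$ are locally monotone on the
first $n-1$ parties. Up to affine terms they are therefore linear
combinations of marginal entropies. Since
$\sum_xp_xH_T(\rho_x)=H_{T\cup\{n\}}-H_{\{n\}}$, Equation
\eqref{eq:label} shows that the same is true of $E$. Lemma
\ref{lem:secret} gives the signs.
\end{proof}

Let $f(x,Q)$ be a proper scoring rule, defined for strictly positive
forecasts $Q$. Its objective function is
$F(P)=-\inf_Q\sum_xP(x)f(x,Q)$, which we assume to be finite.

\begin{cor}
If all $d_i\ge3$, then $F$ is locally monotone if and only if
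\[
f(x,Q)=-\sum_Tc_T\ln Q_T(x_T)+\tilde f(x),\qquad c_T\ge0.
\]
\end{cor}

Indeed, Theorem \ref{thm:cl} makes $F$ differentiable at $Q$, so
$-f(\cdot,Q)$ must be its tangent there. Thus local data processing
characterizes composite marginal likelihood. For $n\ge2$ it excludes
the pseudo-likelihood score $-\sum_i\ln Q(x_i|x_{N\setminus i})$, which
has negative coefficients.

\subsection{Information theory}

Suppose that the parties are the vertices of a directed graph. An arrow
$i\to j$ allows party $i$ to make a measurement and send the outcome to
party $j$, who may then apply a transformation depending on it.

\begin{thm}
Under the assumptions of Theorem \ref{thm:cl} or Theorem \ref{thm:qu},
the regret is also monotone under communication along the arrows if and
only if $c_S=0$ for every set $S$ that receives an arrow from outside.
\end{thm}

\begin{proof}
If no arrow enters $S$, then each step acts on the marginal $\rho_S$ by
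a channel, so $D(\rho_S\Vert\sigma_S)$ cannot increase. Conversely, let
$i\to j$ with $i\notin S$ and $j\in S$. Give a uniform bit to all
parties outside $S$ and constant letters to the parties in $S$. When
$i$ sends the bit to $j$, the gap increases by
$\sum_{j\in T\subseteq S}c_T\ln2\ge c_S\ln2$. Hence $c_S=0$.
\end{proof}

If the graph is strongly connected, only $S=N$ remains. In particular,
a family of quantum regrets that is monotone under local operations and
classical communication is proportional to quantum relative entropy.

\subsection{Statistical mechanics}

Theorem \ref{thm:cl} says nothing about entangled states, since they
cannot be diagonalized locally. We reach them by teleportation
\cite{Tele}. Equation \eqref{eq:flags} below is the condition that
Horodecki \cite{Hor} used for entanglement measures.

\begin{proof}[Proof of Theorem \ref{thm:qu}]
\emph{Normalization.} A local unitary changes $F$ by an affine
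function. After averaging we may assume that $F$ is invariant under
local unitaries, and after adding constants that it vanishes on pure
product states. A local isometry can be undone locally, so it changes
$F$ by an affine function. That function is $\Gamma$-invariant, hence
constant, hence zero. Put $E=-F$. By Theorem \ref{thm:cl}, Lemma
\ref{lem:secret} and invariance under local isometries, there are
constants $c_T\ge0$ such that
\[
M=E-\sum_Tc_TH_T
\]
vanishes on the diagonal states of all systems. We prove $M=0$ by
induction on $n$. For $n=1$ it follows from unitary invariance.

\emph{Labels.} Fix a party $i$. Let
$[p_x\rho_x]=\sum_xp_x|x\rangle\langle x|\otimes\rho_x$, where $i$
holds the label. Lemma \ref{lem:label} gives $a$ and $h$ for each
system, independently of the number of labels. By \eqref{eq:inherit}
the functions $-h$ form a locally monotone family.

Let $W_x$ run over the $d_i^2$ Weyl operators of party $i$. The states
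$[W_x\rho W_x^*/d_i^2]$ and $[\rho/d_i^2]$ differ by a unitary of that
party. Applying \eqref{eq:label} to both gives
\[
(E-h)(\rho)=(E-h)(\pi_i\otimes\rho_{N\setminus i}).
\]
Attaching the uniform state $\pi_i$ to a system with $d_i=1$ is locally
reversible, so it changes $E$ and $h$ by affine functions. The
induction hypothesis applies to both families on the systems with
$d_i=1$. Hence $E-h$ equals $\sum_{T\not\ni i}b_TH_T$ plus an affine
function, with real constants $b_T$. Put
$\chi_T=H_T(\bar\rho)-\sum p_xH_T(\rho_x)$. Then \eqref{eq:label}
becomes
\[
M[p_x\rho_x]-\sum_xp_xM(\rho_x)
=\Big(a-\sum_{T\ni i}c_T\Big)H(p)+\sum_{T\not\ni i}(b_T-c_T)\chi_T.
\]
The left side vanishes when all $\rho_x$ are diagonal. Taking them
equal shows that the first coefficient is zero, and then Lemma
\ref{lem:secret} gives $b_T=c_T$. Therefore
\begin{equation}\label{eq:flags}
M[p_x\rho_x]=\sum_xp_xM(\rho_x)
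\end{equation}
for all quantum ensembles. Moreover $h=M+\sum_{T\ni i}c_TH_T$ up to an
affine function. We may thus replace $E$ by $M+\sum_{T\ni i}c_TH_T$,
keeping local monotonicity, the normalization and $M$. After doing so
for each party in turn we have $E=M+cH$ with $c=c_N$.

\emph{Teleportation.} Fix a system and put $\ell=d_2\cdots d_n$. Let
$\rho'$ be the state $\rho$ with all its factors held by party $1$. Let
$\tau$ consist of a maximally entangled pair of local dimension $d_j$
between party $1$ and party $j$, for each $j\ge2$. Party $1$ can
diagonalize $\rho'$, so \eqref{eq:flags} gives
$M(\rho'\otimes\tau)=M(\tau)$.

Let $\mathcal{P}$ be the pinching in the Bell bases that party $1$
would measure in order to teleport the factors $2,\dots,n$. Up to a
unitary of party $1$,
\[
\mathcal{P}(\rho'\otimes\tau)=[U_x\rho U_x^*/\ell^2],
\]
where the $\ell^2$ operators $U_x$ are products of Weyl operators. By
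\eqref{eq:flags} the value of $M$ at this state is $M(\rho)$. Since
$\mathcal{P}$ is local, the function
\[
\rho\mapsto E(\rho'\otimes\tau)-E(\mathcal{P}(\rho'\otimes\tau))
=M(\tau)-M(\rho)-2c\ln\ell
\]
is concave. Hence $M$ is convex on every system. Both $\rho\mapsto\pi$
and $\mathcal{P}$ are averages of local unitary conjugations, so
\[
0=M(\pi)\le M(\rho)=M(\mathcal{P}(\rho'\otimes\tau))
\le M(\rho'\otimes\tau)=M(\tau).
\]

Finally, apply the $\ell$ products of phase operators to $\tau$, with
equal probabilities. The mean of this ensemble is diagonal with entropy
$\ln\ell$, so its gap is $c\ln\ell-M(\tau)$. Local measurements in the
Fourier bases turn the $\ell$ states into classical states with
disjoint supports, whose gap is $c\ln\ell$. The gap cannot increase, so
$M(\tau)\le0$ and $M=0$.
\end{proof}

We return to the mixing paradox. Describe a molecule by its cell $X_1$
and its color $X_2$, each with at least three possible values. Assume
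that the regret cannot be increased by moving molecules regardless of
color, or by recoloring them regardless of position. By Theorem
\ref{thm:cl} the regret is then determined by three constants. Mixing
equal amounts of two separated gases changes neither marginal, so the
regret between the separated and the mixed state is $c_{\{1,2\}}\ln2$.
The values of the constants are a matter of physics. The theorem says
that they are the only freedom there is.

\subsection{Portfolio theory}

Consider finitely many stocks whose vector of price relatives
$\vec R(x)\ne0$ is a function of the classical outcome
$x=(x_1,\dots,x_n)$. The objective function is the optimal growth rate
\[
F(P)=\max_{\vec b}\sum_xP(x)\ln\langle\vec R(x),\vec b\rangle.
\]
In \cite{H15} horse races appear as the markets whose regret is
information divergence. One might expect weighted sums as in
\eqref{eq:main} to give further markets, but they do not.

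\begin{thm}\label{thm:port}
Assume that all $d_i\ge3$ and that the optimal growth rate is locally
monotone. Then there are a set $S\subseteq N$, possibly empty, and odds
$o(x)>0$ such that an optimal portfolio for any strictly positive $P$
pays $o(x)P_S(x_S)$. The regret is $D(P_S\Vert Q_S)$.
\end{thm}

\section{CONCLUSION}

When the variables of a system are processed separately, local
sufficiency leaves the regret largely undetermined, but local
monotonicity leaves only $2^n-1$ constants. Each constant has an
operational meaning in terms of secret sharing. Communication removes
some of the constants, and a finite stock market leaves at most one.

In the classical case everything can be derived within one state space.
In the quantum case the auxiliary systems used for teleportation cannot
simply be dispensed with, as Theorem \ref{thm:fixed} shows. We have not
described all locally monotone regrets on a fixed quantum system, or on
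a fixed classical system with binary parts.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:suff}}

The function $-H+\kappa\psi$ is convex for small $\kappa$. Let
$\Psi\Phi$ fix $P$ and $Q$. Then $\Phi\Psi$ fixes $\Phi P$ and
$\Phi Q$. If none of these four states is in $\mathcal{G}$, both
regrets are information divergences and they are equal.

Otherwise $\Psi\Phi$ or $\Phi\Psi$ is a local map $\bigotimes\Theta_i$
that fixes a state in $\mathcal{G}$. Applying $\Theta_i$ to $X_i$
cannot then decrease $I(X_i;X_{N\setminus i})$. Hence $X_i$ is
independent of the other variables given the output of $\Theta_i$. By
the definition of $\mathcal{G}$ no two letters have a common output, so
$\Theta_i$ is a permutation. Thus $\Phi\in\Gamma$, and the regret is
preserved.

\subsection*{Proof of Lemma \ref{lem:label}}

Extend $E$ by positive homogeneity to all lists of positive elements.
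Put
\[
R(u,v;z)=E(u,v,z)-E(u+v,0,z),\qquad R(u,v)=R(u,v;0),
\]
where $z$ denotes the remaining entries. The main task is to show that
$R(u,v;z)$ does not depend on $z$.

\emph{Step 1: basic properties.} The function $R$ is concave and
homogeneous, hence superadditive. It vanishes when $u=0$ or $v=0$. It
follows that $R$ is non-negative and non-decreasing in every argument.

Splitting an entry $u$ into $\lambda u$ and $(1-\lambda)u$ is
reversible. Hence $R(\lambda u,(1-\lambda)u;z)$ is additive in $(u,z)$.
It vanishes at $u=0$, so
\begin{equation}\label{eq:split}
R(u,v;z)=R(u,v)\quad\text{if $u$ and $v$ are proportional.}
\end{equation}
Until the end of Step 3, $z$ is a single entry. Then
\begin{equation}\label{eq:sym}
R(u,v;z)+R(u+v,z)=E(u,v,z)-E(u+v+z)
\end{equation}
is symmetric in $u,v,z$.

\emph{Step 2: a large third entry.} Let $\one$ be the identity matrix.
Monotonicity and \eqref{eq:split} give
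\begin{equation}\label{eq:bound}
R(u,v;z)\le R\big((\tr u)\one,(\tr v)\one\big).
\end{equation}
Therefore $R_\infty(u,v)=\sup_zR(u,v;z)$ is finite. It is the limit of
$R(u,v;ty)$ as $t\to\infty$, for every positive definite $y$. In
particular it is concave and homogeneous.

Suppose that $u,v\le\eta z$. Symmetry of \eqref{eq:sym} for the triple
$(v,z,\eta z)$, together with \eqref{eq:split}, gives
\[
R(v,z;\eta z)+R(v+z,\eta z)=R(z,\eta z)+R(v,(1+\eta)z).
\]
Since $R(v+z,\eta z)\ge R(z,\eta z)$, we obtain
\[
R(v,z)\le R(v,z;u)\le R(v,z;\eta z)\le R(v,(1+\eta)z)
\le(1+\eta)R(v,z).
\]
Monotonicity also gives $R(u,z)\le R(u,v+z)\le(1+\eta)R(u,z)$.

Take $z=t\one$ and $\eta=\max(\tr u,\tr v)/t$. The errors $\eta R(u,z)$
and $\eta R(v,z)$ tend to zero, because
$R(u,t\one)/t=R(u/t,\one)\to0$, and likewise for $v$. By
\eqref{eq:sym},
\begin{align*}
R(u,v;t\one)&=R(v,t\one;u)+R(u,v+t\one)-R(u+v,t\one)\\
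&=R(v,t\one)+R(u,t\one)-R(u+v,t\one)+o(1).
\end{align*}
Add this to the same formula for the pair $(u+v,z)$ and pass to the
limit. We find that $R_\infty(u,v)+R_\infty(u+v,z)$ is symmetric in
$u,v,z$.

\emph{Step 3: the defect vanishes.} Put
$\delta(u,v;z)=R_\infty(u,v)-R(u,v;z)$ and $\delta(u,v)=\delta(u,v;0)$.
Then $0\le\delta(u,v;z)\le\delta(u,v)$, both vanish for proportional
$u,v$, and
\begin{equation}\label{eq:dsym}
\delta(u,v;z)+\delta(u+v,z)\quad\text{is symmetric in }u,v,z.
\end{equation}
Fix $u$ and a positive definite $v$, and let $\varphi(s)=\delta(su,v)$.
This function is continuous for $s>0$, being a difference of concave
functions. By \eqref{eq:bound} it tends to $\varphi(0)=0$ as
$s\downarrow0$.

Let $0<\varepsilon<s$ and $y=v+su$. Applying \eqref{eq:dsym} to
$(\varepsilon u,(s-\varepsilon)u,v)$ gives
\[
\varphi(s)\le\varphi(s-\varepsilon)
+\varepsilon\,\delta(u,y/\varepsilon-u).
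\]
Next apply \eqref{eq:dsym} to $(u,v/s,ty)$ with $t=1/\varepsilon-1/s$.
Here $u+v/s$ is proportional to $y$, and $v/s+ty=y/\varepsilon-u$.
Hence
\[
\delta(u,y/\varepsilon-u)\le\delta(u,v/s;ty),
\]
and the right side tends to zero as $\varepsilon\downarrow0$. The upper
left derivative of the continuous function $\varphi$ is thus at most
zero at every $s>0$. So $\varphi$ is non-increasing and
$\delta(u,v)=0$. This proves $R(u,v;z)=R(u,v)$ for positive definite
$v$, and continuity on segments extends it to all $v$.

If $z$ consists of several entries, bound each of them by $t\one$. By
\eqref{eq:split}, merging multiples of $\one$ changes $E(u,v,\cdot)$
and $E(u+v,0,\cdot)$ by the same amount. Therefore
\[
R(u,v)\le R(u,v;z)\le R(u,v;(m-2)t\one)=R(u,v).
\]

\emph{Step 4: the formula.} For lists of any length define
\[
R(u_1,\dots,u_k)=\sum_{j=2}^kR(u_1+\dots+u_{j-1},u_j).
\]
By Step 3, $E(u_1,\dots,u_m)=E(\sum u_x)+R(u_1,\dots,u_m)$. Also
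$R(u,v)+R(u+v,z)$ is symmetric, so the new function is invariant under
adjacent transpositions and hence symmetric. If a list is divided into
groups, its value is the value of the list of group sums plus the
values of the groups. This follows by moving one group at a time to the
front.

Faddeev's theorem \cite{Fad} states that a symmetric function of
probability vectors is a multiple of $H$ if it is continuous on vectors
of length two and satisfies the grouping rule of Shannon entropy. Hence
$R(p_1\pi,\dots,p_k\pi)=aH(p)$ for some $a$. Define
\[
h(\rho)=R\big((\gamma\rho/|\Gamma|)_{\gamma\in\Gamma}\big).
\]
Group the list $(p_x\gamma\rho_x/|\Gamma|)_{x,\gamma}$ first by $x$ and
then by $\gamma$. This gives
\[
aH(p)+\sum_xp_xh(\rho_x)=h(\bar\rho)+R(p_1\rho_1,\dots,p_m\rho_m),
\]
which proves \eqref{eq:label}.

\subsection*{Proof of Theorem \ref{thm:fixed}}

We will perturb $-H$ near a state at which every non-unitary local
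operation strictly reduces its second derivative. A local
transformation is a composition of two one-sided ones. We write the
argument for $\Phi=\Lambda\otimes\mathrm{id}$; the other side is
treated in the same way. Norms of matrices are Hilbert--Schmidt norms
unless marked otherwise.

\emph{Step 1: distance from a unitary.} Choose Kraus operators of
$\Lambda$ with $\tr K_j^*K_k=d\,w_j\delta_{jk}$ and
$w_0\ge w_1\ge\cdots$. The $w_j$ are the eigenvalues of the Choi state.
So $\varepsilon=1-w_0$ is continuous in $\Phi$ and vanishes exactly for
unitary conjugations. Let $U$ be a unitary polar factor of $K_0$, and
let $X^\circ$ denote the traceless part of $X$. We identify $K_j$ with
$K_j\otimes\one$. There is a constant $C$, depending only on $d$, such
that
\begin{equation}\label{eq:eps}
\Vert\Phi(Y)-UYU^*\Vert\le C\varepsilon\Vert Y\Vert,\qquad
\sum_{j,k}\Vert(K_j^*K_k)^\circ\Vert^2\ge\varepsilon/C.
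\end{equation}
The first bound follows from
$\one-K_0^*K_0=\sum_{j\ge1}K_j^*K_j\le d\varepsilon\one$. If
$\varepsilon\le1/(2d)$ then $K_0K_0^*\ge\one/2$, and the traceless
matrices $K_0^*K_j$, $j\ge1$, give the second bound. For larger
$\varepsilon$ it follows by compactness, since the sum vanishes only
when $K_j^*K_k=w_j\delta_{jk}\one$, which forces $\varepsilon=0$.

\emph{Step 2: loss in the second derivative.} We keep the remainder in
the standard proof of monotonicity by the Schwarz inequality
\cite{LR}. Put
$\Vert B\Vert_{\rho,s}^2=s\tr B^*\rho B+(1-s)\tr B\rho B^*$. For
traceless Hermitian $V$ let
\[
g_\rho(V)=\int_0^1\sup_B
\big(2\,\mathrm{Re}\tr B^*V-\Vert B\Vert_{\rho,s}^2\big)\,ds.
\]
This function is lower semicontinuous in $(\rho,V)$, and it is infinite
unless $V$ is supported on the support of $\rho$. In that case, in an
eigenbasis of $\rho$ on its support, the maximizer $B_s=B_s(\rho,V)$
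has entries
\[
\frac{V_{kl}}{s\lambda_k+(1-s)\lambda_l}.
\]
Integration shows that $g_\rho(V)$ is the second derivative of $-H$ in
the direction $V$, and that $g_\rho(V)\ge\Vert V\Vert^2$.

Let $\Delta=g_\rho(V)-g_{\Phi\rho}(\Phi V)$ and
$A_s=B_s(\Phi\rho,\Phi V)$. Restrict the $K_j$ to the support of $\rho$
and put $C_s=\sum K_j^*A_sK_j$. Expanding the squares gives
\begin{multline*}
\Delta=\int_0^1\Big(\Vert B_s-C_s\Vert_{\rho,s}^2
+(1-s)\sum_j\Vert(A_sK_j-K_jC_s)\rho^{1/2}\Vert^2\\
+s\sum_j\Vert(A_s^*K_j-K_jC_s^*)\rho^{1/2}\Vert^2\Big)\,ds.
\end{multline*}
If $\lambda$ is the least non-zero eigenvalue of $\rho$, it follows
that
\begin{equation}\label{eq:inter}
\Delta\ge\frac\lambda2\int_0^1s(1-s)\sum_j
\big(\Vert A_sK_j-K_jB_s\Vert^2
+\Vert A_s^*K_j-K_jB_s^*\Vert^2\big)\,ds.
\end{equation}
We have $[B,K_j^*K_k]=K_j^*(AK_k-K_kB)-(A^*K_j-K_jB^*)^*K_k$ and
$\sum K_jK_j^*\le d\one$. For invertible $\rho$ this gives
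\begin{equation}\label{eq:comm}
\Delta\ge\frac{\lambda}{4d}\int_0^1s(1-s)
\sum_{j,k}\Vert[B_s,K_j^*K_k]\Vert^2\,ds.
\end{equation}

\emph{Step 3: choice of a state.} Let $m=d^2$. We choose an entangled
state whose orbit $\mathcal{O}$ under local unitaries has the following
properties.
\begin{itemize}
\item[(a)] The eigenvalues satisfy $\lambda_1>\dots>\lambda_m>0$ and
$\lambda_2<2\lambda_m$. The ratios $\lambda_k/\lambda_l$, $k\ne l$, are
distinct.
\item[(b)] No proper non-zero spectral subspace is invariant under a
non-scalar operator $X\otimes\one$ or $\one\otimes X$.
\item[(c)] If a one-sided $\Phi$ maps some state into $\mathcal{O}$,
then $K_0$ and the linear map $\Phi$ are invertible, and
$\Vert\Phi^{-1}(Y)-U^*YU\Vert_\infty\le\frac12\Vert Y\Vert_\infty$ for
all $Y$.
\end{itemize}

Suppose that $\Phi$ maps a state to a maximally entangled pure state
$\omega$. For a non-zero vector $\xi$ in the support of the input, all
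$K_j\xi$ are multiples of $\omega$. Then $\xi$ has full Schmidt rank,
so the $K_j$ are proportional and $\varepsilon=0$. By compactness and
\eqref{eq:eps}, (c) holds for every state close enough to a maximally
entangled one.

For (b), identify $\mathbb{C}^d\otimes\mathbb{C}^d$ with the
$d\times d$ matrices. Let $0<q<m$. There is a set
$G\subset\mathbb{Z}_d^2$ of size $q$ with no non-zero period. To get
one, fill the rows in order, and if the last row used is full, move its
last point to the next row. This is where $d\ge3$ is used. Let $L$ be
the span of the Weyl operators $W_g$, $g\in G$. The space
$\{X:XL\subseteq L\}$ is invariant under Weyl conjugations, so it is
spanned by Weyl operators. Their indices are periods of $G$, so the
space consists of scalars. The same holds for right multiplication.

Thus the requirement in (b) is met by some subspace of each dimension.
Its failure for the span of given columns of a unitary matrix is a rank
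condition, and so defines a proper real analytic subset of the unitary
group. Hence (b) holds for a dense set of eigenbases. We choose such a
basis with its first vector nearly maximally entangled, and eigenvalues
as in (a) with $\lambda_1$ close to $1$.

We need one consequence of (a). If $\sigma\in\mathcal{O}$ and $V\ne0$
is traceless and Hermitian, then
\begin{itemize}
\item[(d)] the unital algebra generated by $B_s(\sigma,V)$, $0<s<1$,
contains a spectral projection $\Pi\ne0,\one$ of $\sigma$.
\end{itemize}
Indeed, the functions $1/(s\lambda_k+(1-s)\lambda_l)$, $k\ne l$, have
distinct poles. The span of the $B_s$ therefore contains each matrix
$V_{kl}|k\rangle\langle l|$ with $k\ne l$. If one of these is non-zero,
the algebra contains $|k\rangle\langle k|$. Otherwise
$B_s=\sigma^{-1}V$ is diagonal and not scalar, and we take one of its
spectral projections.

\emph{Step 4: the input is near $\mathcal{O}$.} Let $V$ be traceless
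Hermitian and $X$ traceless, both of norm one. By (b) and (d),
\[
\int_0^1s(1-s)\Vert[B_s(\rho,V),X\otimes\one]\Vert^2\,ds>0
\]
for $\rho\in\mathcal{O}$. By compactness, \eqref{eq:eps} and
\eqref{eq:comm}, there are $r,\alpha>0$ such that
\begin{equation}\label{eq:near}
\Delta\ge\alpha\varepsilon\Vert V\Vert^2
\end{equation}
for all $\Phi$ and $V$ whenever $\rho$ is within $2r$ of $\mathcal{O}$.
We take $r$ so small that all such states are entangled.

\emph{Step 5: only the output is near $\mathcal{O}$.} If $\Phi\rho$ is
within $r$ of $\mathcal{O}$ and $\rho$ is not within $2r$, then
$\varepsilon\ge r/C$ by \eqref{eq:eps}. We claim that for some
$r'\in(0,r]$,
\begin{equation}\label{eq:far}
\Delta\ge r'g_\rho(V)
\end{equation}
whenever $\rho$ is invertible, $\varepsilon\ge r/C$, and $\Phi\rho$ is
within $r'$ of $\mathcal{O}$.

If not, normalize a sequence of counterexamples by $g_\rho(V)=1$ and
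pass to a limit. We get a non-unitary $\Phi$, a possibly singular
$\rho$, and a traceless $V$ such that $\sigma=\Phi\rho\in\mathcal{O}$
and $g_\rho(V)\le1=g_\sigma(\Phi V)$. By \eqref{eq:inter},
$A_sK_j=K_jB_s$ on the support of $\rho$, for all $s$ and $j$.

As in the theory of sufficient channels \cite{Petz}, equality produces
an algebra. The matrices $A$ for which some operator $B$ on the support
of $\rho$ satisfies $AK_j=K_jB$ there, for all $j$, form a unital
algebra. By (d) it contains a spectral projection $\Pi\ne0,\one$ of
$\sigma$. Replacing $\Pi$ by $\one-\Pi$ if necessary, we may assume
that it omits the eigenvalue $\lambda_1$. With the corresponding $B$,
the positive matrix $\tilde\rho=B\rho B^*$ satisfies
$\Phi(\tilde\rho)=\Pi\sigma$. By (a) and (c),
\[
\Vert\tilde\rho-U^*\Pi\sigma U\Vert_\infty\le\lambda_2/2<\lambda_m,
\]
so the rank of $\tilde\rho$ is at least that of $\Pi$. Each $K_j$ maps
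the support of $\tilde\rho$ into the range of $\Pi$, and the invertible
operator $K_0$ maps it onto that range. The range is therefore
invariant under every $K_jK_0^{-1}$. By (b) these operators are
scalars, so $\Phi$ is a unitary conjugation. This contradiction proves
\eqref{eq:far}.

\emph{Step 6: the perturbation.} Let $\psi$ be a smooth function that
is invariant under local unitaries, non-zero on $\mathcal{O}$, and
supported within $r'$ of $\mathcal{O}$. Let $\rho$ be invertible and
consider the second derivative of $\psi-\psi\circ\Phi$ at $\rho$ in the
direction $V$. By invariance and \eqref{eq:eps} its absolute value is
at most $C'\varepsilon\Vert V\Vert^2$ for a constant $C'$. It vanishes
unless $\rho$ or $\Phi\rho$ is within $r'$ of $\mathcal{O}$. In those
cases \eqref{eq:near} and \eqref{eq:far} give
$\Delta\ge\min(\alpha,r')\varepsilon\Vert V\Vert^2$, and in all cases
$\Delta\ge0$.

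Put $F=-H+\kappa\psi$ with $0<\kappa\le\min(\alpha,r')/C'$. Then
$F-F\circ\Phi$ is convex on the invertible states, and by continuity on
all states. By composition this holds for every local $\Phi$. Taking
$\Phi$ constant shows that $F$ is convex, so $F$ is a locally monotone
objective function.

Since $\psi$ vanishes near the separable states, the regret equals
information divergence on them. If it had the form \eqref{eq:main},
Lemma \ref{lem:secret} would make it equal to information divergence
everywhere. This is impossible because $\psi$ is not affine.

\subsection*{Proof of Theorem \ref{thm:port}}

By Theorem \ref{thm:cl} we can write
$F(P)=-\sum c_TH_T(P)+\sum_xP(x)\ln o(x)$. For strictly positive $P$
choose an optimal portfolio $\vec b_P$, with payoff $w_P(x)$. The
affine function $Q\mapsto\sum Q(x)\ln w_P(x)$ supports $F$ at $P$, so
it is the tangent. Hence
\[
w_P(x)=o(x)\prod_TP_T(x_T)^{c_T}.
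\]

We use two facts from \cite[Ch.~15]{CT}. The regret is at most
$D(P\Vert Q)$. The Kuhn--Tucker conditions give
$\sum_xP(x)R_k(x)/w_P(x)=1$ for every stock $k$ held by $\vec b_P$.

Take two different distributions under which $X_1=\dots=X_n$ is a
non-constant bit. Mix both with the uniform distribution and let its
weight tend to zero. All marginal divergences have the same positive
limit, so the first fact gives $\sum c_T\le1$. Put
$c_\emptyset=1-\sum c_T$ and $P_\emptyset=1$, and include the empty set
from now on.

There are only finitely many sets of stocks. So the portfolios
$\vec b_P$ hold the same stocks for all $P$ in a dense subset of some
non-empty open set $\mathcal{U}$. By the second fact and continuity,
$\sum_xP(x)w_Q(x)/w_P(x)=1$ for all $P,Q\in\mathcal{U}$. That is,
\[
\sum_xP(x)\prod_T\left(\frac{Q_T(x_T)}{P_T(x_T)}\right)^{c_T}
=1=\sum_xP(x)\sum_Tc_T\frac{Q_T(x_T)}{P_T(x_T)}.
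\]
Equality of the geometric and arithmetic means shows that all ratios
$Q_T/P_T$ with $c_T>0$ coincide.

Suppose that $c_T,c_{T'}>0$ and $i\in T\setminus T'$. Choose
$Q\in\mathcal{U}$ such that $Q/P$ is a non-constant function of $x_i$
alone. Then $Q_T/P_T=Q/P$ depends on $x_i$, while $Q_{T'}/P_{T'}$ does
not. This is a contradiction. Hence exactly one coefficient $c_S$ is
non-zero, and it equals $1$.

\end{document}
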